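# A Linear-Time Approximation Scheme for MDL Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a clustering of $n$ elements into $k$ clusters whose description length is within a factor $1+\varepsilon$ of the minimum can be found deterministically in time $O(nk/\varepsilon)+2^{O(k/\varepsilon)}$. The result holds for every increasing submodular criterion given by an oracle. Narasimhan, Jojic and Bilmes obtained a factor of 2 for this problem, and the best factor previously known for general $k$ is $4/3$. Our algorithm first merges the elements, in polynomial time, into at most $k+k/\varepsilon$ blocks, none of which needs to be split afterwards. This number of blocks is optimal up to a constant factor. The exponential dependence on $k$ is also necessary: polynomial time suffices for every constant factor above 1 when $k=O(\log n)$, and for no constant factor below $4/3$ when $\omega(\log n)\le k\le n/2$.

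## 1 Introduction

In model-based clustering, a natural goal is to divide a set $S$ of $n$ random variables into $k$ nonempty groups that can be encoded separately with as few bits as possible. This is the minimum description length (MDL) criterion. Formally, one minimizes $\sum_{i=1}^k f(S_i)$ over partitions $\{S_1,\dots,S_k\}$ of $S$, where $f$ is the entropy or, more generally, any increasing submodular function. Narasimhan, Jojic and Bilmes [1] showed that Queyranne's algorithm [2] solves the case $k=2$, and they gave a factor of 2 for larger $k$. Greedy splitting gives $2-2/k$ [3].

Later work took two directions. Chandrasekaran and Wang [4] lowered the factor to $4/3$, matching a lower bound of Santiago [5] whose instances have about $n/2$ clusters. Exact polynomial algorithms were found for $k=3$ [6], $k=4$ [7] and $k=5$ [8]. (The preprint [9] announces one for each fixed $k$, although the later paper [5] lists that question as open.) Exact methods cannot scale with the number of clusters, since they need on the order of $\binom{n}{k-1}$ oracle queries, as we show in Section 4. We know of no earlier algorithm that achieves a constant factor below $4/3$, for all $k$, in time $h(k)\,n^{O(1)}$ for any function $h$.

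We obtain the factor $1+\varepsilon$, in time linear in $n$ for fixed $k$ and $\varepsilon$. The reason is that the elements can be merged into $O(k/\varepsilon)$ blocks at a loss of at most $\varepsilon f(S)$, after which exhaustive methods apply. Such a reduction is an oracle version of an approximate kernel [10]. For graph $k$-cut, an approximation scheme with running time $h(k,\varepsilon)\,n^{O(1)}$ is due to Lokshtanov, Saurabh and Surianarayanan [11]. Their theorem cannot be extended to all symmetric submodular functions, as we also show.

The ingredients of our algorithm are known. Partitions that minimize a description length with a reward for each cluster were studied by Narayanan [12], and were applied to partitioning and clustering in [4, 13, 14, 15]. Making clusters out of the cheapest elements or blocks appears in [4, 5]. The new step is to set the reward just below the cost of the $k$th cheapest element, and to use the resulting partition as a smaller *instance*. With this reward there are few blocks, and a cluster lost by keeping the blocks whole can be replaced almost for free.

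## 2 Background and Notation

A function $f:2^S\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$, and *increasing* if $f(A)\le f(B)$ whenever $A\subseteq B$. Unless stated otherwise, $f$ has both properties and $f(\emptyset)=0$. A positive value of $f(\emptyset)$ can be subtracted, and any approximation factor for the new function then holds for the old one. We write $f(s)$ for $f(\{s\})$ and $A+s$ for $A\cup\{s\}$. Oracle queries and arithmetic operations take unit time.

A *$k$-clustering* is a partition of $S$ into $k$ nonempty sets, where $2\le k\le n$. For a partition $\mathcal P$ of any subset of $S$, let
$$DL(\mathcal P)=\sum_{P\in\mathcal P}f(P).$$
Let $\mathrm{OPT}$ be the least description length of a $k$-clustering. Submodularity gives $\mathrm{OPT}\ge f(S)$. We say that $\mathcal P$ *respects* a family $\mathcal Q$ of disjoint sets, called *blocks*, if every block lies inside one member of $\mathcal P$. Treating each block as a single element gives another increasing submodular function, $\mathcal A\mapsto f(\bigcup\mathcal A)$ for $\mathcal A\subseteq\mathcal Q$.

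Given a real number $\lambda$, define
$$L(\mathcal P)=DL(\mathcal P)-\lambda|\mathcal P|,\qquad \Lambda(U)=\min\{L(\mathcal P):\mathcal P\text{ is a partition of }U\},$$
with $\Lambda(\emptyset)=0$. This is the Dilworth truncation of $f-\lambda$. We use the following published result: *for a submodular function on $m$ elements and any $\lambda$, a partition of the ground set minimizing $L$ can be computed deterministically in time polynomial in $m$* ([12, 13]; see also [4, Theorem 2.1]).

Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 compares the guarantees with earlier ones.

## 3 MDL Clustering: Reducing to $O(k/\varepsilon)$ blocks

We proceed in three steps. Subsection 3.1 identifies sets that can be kept whole at little cost. Subsection 3.2 finds a partition into few such sets. Subsection 3.3 clusters the resulting blocks.

Fix $0<\varepsilon\le1$. We may assume $f(S)>0$, since otherwise every clustering has length zero. Let $R$ consist of $k$ elements with the smallest values $f(s)$, breaking ties arbitrarily, and put
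$$T=S\setminus R,\qquad \tau=\max_{s\in R}f(s),\qquad \delta=\frac{\varepsilon f(S)}{k-1},\qquad \lambda=\tau-\delta,\qquad M=\frac k\varepsilon .$$
Throughout this section, $L$ and $\Lambda$ refer to this value of $\lambda$, which may be negative.

### 3.1 Sets that need not be split

Call a nonempty set $X$ *cohesive* if $L(\{X\})=\Lambda(X)$. Equivalently, every partition $\{Y_1,\dots,Y_r\}$ of $X$ satisfies
$$\sum_{i=1}^r f(Y_i)-f(X)\ge (r-1)\lambda. \tag{1}$$
For entropy, this says that the multivariate mutual information of $X$, in the sense of [15], is at least $\lambda$. Singletons are cohesive. So is every block of a partition attaining $\Lambda(U)$, since otherwise splitting that block would lower $L$.

The first lemma is the standard uncrossing argument for Dilworth truncations.

**Lemma 1.** *Let $\mathcal Q$ be a family of disjoint cohesive subsets of $U$. From any partition $\mathcal P$ of $U$ one can obtain, by merging clusters, a partition $\mathcal P_0$ that respects $\mathcal Q$ and has $L(\mathcal P_0)\le L(\mathcal P)$.*

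*Proof.* Take $X\in\mathcal Q$, and let $P_1,\dots,P_r$ be the clusters that meet it. Put $X_0=X$ and $X_i=X_{i-1}\cup P_i$. Since $X_{i-1}\cap P_i=X\cap P_i$, submodularity gives
$$f(X_{i-1})+f(P_i)\ge f(X_i)+f(X\cap P_i).$$
Sum over $i$, and note that $X_r=P_1\cup\dots\cup P_r$. By (1),
$$\sum_{i=1}^r f(P_i)-f(P_1\cup\dots\cup P_r)\ \ge\ \sum_{i=1}^r f(X\cap P_i)-f(X)\ \ge\ (r-1)\lambda .$$
So merging $P_1,\dots,P_r$ does not increase $L$. Repeat this for each block of $\mathcal Q$. A block that lies inside a cluster remains so under later merges. □

These merges may leave too few clusters. Each cluster lost saves $\lambda$, however, and the elements of $R$ supply replacements at price at most $\lambda+\delta$.

**Lemma 2.** *Let $\mathcal Q$ consist of the singletons of $R$ together with any partition of $T$ into cohesive sets. For every $k$-clustering $\mathcal P$ there is a $k$-clustering $\mathcal P'$ that respects $\mathcal Q$ and satisfies*
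$$DL(\mathcal P')\le DL(\mathcal P)+\varepsilon f(S).$$

*Proof.* Lemma 1 gives a clustering $\mathcal P_0$ respecting $\mathcal Q$, with $j$ clusters for some $1\le j\le k$, such that
$$DL(\mathcal P_0)\le DL(\mathcal P)-(k-j)\lambda .$$
As long as there are fewer than $k$ clusters, some cluster $P$ contains two elements of $R$. Move one of them, say $s$, into a new cluster of its own. The result has one more nonempty cluster and still respects $\mathcal Q$. Because $f$ is increasing, its description length has grown by
$$f(s)+f(P\setminus\{s\})-f(P)\le f(s)\le\tau .$$
After $k-j$ such moves we have a $k$-clustering of length at most
$$DL(\mathcal P)+(k-j)(\tau-\lambda)\le DL(\mathcal P)+(k-1)\delta=DL(\mathcal P)+\varepsilon f(S).\qquad\square$$

### 3.2 Finding few blocks in linear time

Every element of $T$ has value at least $\tau$, and $f$ is increasing. Hence
$$f(A)-\lambda\ge\delta\qquad\text{for every nonempty }A\subseteq T. \tag{2}$$
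This inequality controls both the number of blocks and the work needed to find them.

**Lemma 3.** *Let $U\subseteq T$.*

1. *We have $0\le\Lambda(U)\le M\delta$, and a partition attaining $\Lambda(U)$ has at most $M$ blocks.*
2. *If $s\in T\setminus U$, then $\Lambda(U+s)\ge\Lambda(U)$. If $\{s\}$ is a block of some partition attaining $\Lambda(U+s)$, then $\Lambda(U+s)\ge\Lambda(U)+\delta$.*

*Proof.* By (2), every partition $\mathcal P$ of $U$ has $L(\mathcal P)\ge\delta|\mathcal P|$. For nonempty $U$, the partition with a single block and the inequality $\tau\ge0$ give
$$\Lambda(U)\le f(U)-\lambda\le f(S)+\delta=\Big(\frac{k-1}{\varepsilon}+1\Big)\delta\le M\delta .$$
This proves the first part.

For the second, delete $s$ from a partition attaining $\Lambda(U+s)$. If its block has other elements, $L$ does not increase, because $f$ is increasing. Otherwise the block disappears, and $L$ falls by at least $\delta$ by (2). □

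One computation of $\Lambda(T)$ would now give the required blocks in polynomial time. To obtain linear time, we insert the elements of $T$ one at a time and call the minimization routine rarely. We maintain a partition $\mathcal B$ of the set $U$ of elements inserted so far. Initially both are empty. A new element $s$ is handled as follows.

* **Attach.** If some $B\in\mathcal B$ satisfies $f(B)+f(s)-f(B+s)\ge\lambda$, replace one such $B$ by $B+s$.
* **Regroup.** Otherwise, replace $\mathcal B$ by a partition of $U+s$ that minimizes $L$ among those respecting $\mathcal B\cup\{\{s\}\}$.

For entropy, the test asks whether $s$ has mutual information at least $\lambda$ with an existing block.

**Lemma 4.** *After every insertion, $\mathcal B$ consists of at most $M$ cohesive sets. There are at most $2M$ regrouping steps in total.*

*Proof.* We prove the first assertion by induction. Suppose that $s$ is attached to $B$. By Lemma 1, the value $\Lambda(B+s)$ is attained by $\{B+s\}$ or by $\{B,\{s\}\}$. The test says that the first is at least as good, so $B+s$ is cohesive. The number of blocks is unchanged.

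Suppose instead that we regroup. All blocks of $\mathcal B\cup\{\{s\}\}$ are cohesive, so by Lemma 1 the new partition attains $\Lambda(U+s)$. Its blocks are therefore cohesive, and by Lemma 3 there are at most $M$ of them.

We now count two kinds of regrouping steps. In the first kind, $\{s\}$ is a block of the new partition. By Lemma 3, such a step raises $\Lambda(U)$ by at least $\delta$. No insertion lowers $\Lambda(U)$, and it stays in $[0,M\delta]$. So there are at most $M$ steps of this kind. Each raises $|\mathcal B|$ by at most one.

In the second kind, the new block containing $s$ also contains an old block. It cannot equal $B+s$ for a single $B\in\mathcal B$: the test failed, so splitting $B+s$ into $B$ and $\{s\}$ would strictly lower $L$. It thus contains at least two old blocks, and $|\mathcal B|$ falls by at least one. Since $|\mathcal B|$ starts at zero and its increases total at most $M$, there are at most $M$ steps of this kind. □

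### 3.3 Near-optimal $k$-clusterings

**Theorem 5 (main theorem).** *Let $f$ be increasing and submodular with $f(\emptyset)=0$, let $2\le k\le n$, and let $0<\varepsilon\le1$.*

1. *In deterministic time $O(nk/\varepsilon)+(k/\varepsilon)^{O(1)}$, one can compute a partition of $S$ into at most $k+k/\varepsilon$ blocks that is respected by a $k$-clustering of description length at most*
$$\mathrm{OPT}+\varepsilon f(S)\le(1+\varepsilon)\,\mathrm{OPT}.$$
2. *Such a $k$-clustering can be found in deterministic time $O(nk/\varepsilon)+2^{O(k/\varepsilon)}$.*

*Proof.* Find $R$ by linear-time selection, and run the insertion procedure on $T$. The tests take $O(M)$ time per element. A regrouping step minimizes $L$ on a ground set of at most $M+1$ blocks, and so takes time $M^{O(1)}$. By Lemma 4, the total is $O(nM)+M^{O(1)}$. Let $\mathcal Q$ be the final $\mathcal B$ together with the singletons of $R$. It has $N\le k+M$ blocks, and Lemma 2 applied to an optimal clustering proves the first part.

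For the second part, let $F_j(\mathcal A)$ be the least description length of a grouping of the nonempty family $\mathcal A\subseteq\mathcal Q$ into $j$ clusters, with value $\infty$ if $|\mathcal A|<j$. Then $F_1(\mathcal A)=f(\bigcup\mathcal A)$, and
$$F_j(\mathcal A)=\min_{\emptyset\ne\mathcal C\subsetneq\mathcal A}\big(F_1(\mathcal C)+F_{j-1}(\mathcal A\setminus\mathcal C)\big).$$
This recurrence finds the best $k$-clustering respecting $\mathcal Q$ with at most $2^N$ queries and $O(k3^N)$ operations. □

Any exact algorithm can replace the recurrence, and its running time is then evaluated at $k+k/\varepsilon$ elements instead of $n$. For $k\le5$, for example, the algorithms of [2, 6, 7, 8] give total time $O(n/\varepsilon)+\varepsilon^{-O(1)}$.

The additive guarantee extends to submodular functions that are not increasing, such as differential entropy. For such a function with $f(\emptyset)=0$, put
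$$\tilde f(A)=f(A)-\sum_{s\in A}\big(f(S)-f(S\setminus\{s\})\big).$$
Submodularity of $f$ makes $\tilde f$ increasing and submodular. The lengths of all clusterings shift by the same constant, so Theorem 5 gives additive error $\varepsilon\tilde f(S)$.

The theorem also covers the combinations of MDL with single linkage proposed in [1]. Given symmetric real distances on $S$, let $\mathrm{sep}(\mathcal P)$ be the least distance between two elements in different clusters.

**Corollary 6.** *For any $\alpha\ge0$, the criterion $DL(\mathcal P)-\alpha\,\mathrm{sep}(\mathcal P)$ can be minimized over $k$-clusterings, with additive error $\varepsilon f(S)$, in time $O(n^2k/\varepsilon)+n\,2^{O(k/\varepsilon)}$.*

*Proof.* A minimum spanning tree contains a shortest edge across every cut. The separation of any $k$-clustering is therefore one of its $n-1$ edge lengths. For each such length $\theta$, form the components of the graph that joins pairs at distance less than $\theta$. A clustering has separation at least $\theta$ exactly when it respects these components. If there are at least $k$ components, apply Theorem 5 with the components as elements. Return the best clustering found.

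When $\theta$ is the separation of an optimal clustering $\mathcal P^*$, the candidate has separation at least $\theta$ and length at most $DL(\mathcal P^*)+\varepsilon f(S)$. □

## 4 Lower bounds

The bounds in this section hold for randomized algorithms that succeed with probability at least $1/2$ on every input. They use the hidden-set method of Svitkina and Fleischer [16], which Santiago [5] applied to this problem. Part 1 of Theorem 8 is essentially Santiago's bound, with the dependence on $k$ made explicit.

Put $t=k-1$, and choose integers $m\ge2t$ and $1\le g\le t$. Let $V$ have $m$ elements, write $\bar A=V\setminus A$, and let $W$ be a uniformly random $t$-element subset of $V$. Define
$$f_0(A)=\min\{|A|,\,m-t\},\qquad f_W(A)=\min\{|A|,\ m-t,\ |A\cap W|+m-t-g\}.$$
The first is the rank function of a uniform matroid. The second is the rank function of the direct sum of a free matroid on $W$ and a uniform matroid of rank $m-t-g$ on $\bar W$, truncated to rank $m-t$. Both matroids are representable over a large finite field. Up to the unit of measurement, both functions are therefore entropies, namely those of linear forms in a uniformly random vector. To obtain $n>m$ elements, add copies of a fixed element of $V$, and evaluate each set on its image in $V$.

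Under $f_0$, every $k$-clustering has length at least $m$. Indeed, the images of the clusters are nonempty and cover $V$. If one has at least $m-t$ elements, the length is at least $(m-t)+t$. Otherwise the length is the sum of their sizes. Under $f_W$, the singletons of $W$ together with $\bar W$ have length at most $m-g$, where copies are kept with their original.

Say that $A\subseteq V$ *reveals* $W$ if $f_W(A)\ne f_0(A)$. Comparing the three terms in $f_W$ shows that this happens exactly when
$$|W\setminus\bar A|\le g-1\quad\text{and}\quad|\bar A\setminus W|\le g-1. \tag{3}$$
Let $p$ be the largest probability, over fixed sets $A$, that $A$ reveals $W$.

**Lemma 7.** *An algorithm that makes at most $q$ queries and achieves a factor smaller than $m/(m-g)$ has $q+k\ge1/(2p)$. Moreover,*
$$p\le2^t(2t/m)^{t-g+1}. \tag{4}$$

*Proof.* Fix the random bits and run the algorithm on $f_0$. Its queries and its $k$ output clusters do not depend on $W$. If none of them reveals $W$, the run on $f_W$ is identical and returns a clustering of length at least $m$. Averaging over the random bits, the success probability on $f_W$ is at most $(q+k)p$.

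By (3), a revealing set has $|\bar A|<2t$, and at least $t-g+1$ elements of $W$ lie in $\bar A$. List $W$ in random order. Any given $t-g+1$ positions all fall in $\bar A$ with probability at most $(2t/m)^{t-g+1}$, and there are at most $2^t$ choices of positions. □

**Theorem 8.** *Consider an algorithm for MDL $k$-clustering that makes at most $q$ queries on $n\ge2k$ elements, and let $0<\eta<1$.*

1. *If it achieves a factor below $4/(3+\eta)$, then $q+k\ge\frac12e^{\eta^2(k-1)/2}$.*
2. *If it achieves the factor $1+\varepsilon$, where $\varepsilon\le\eta/4$ and $n\ge k/\varepsilon$, then $q+k\ge2^{-k}\big(\eta/(4\varepsilon)\big)^{(1-\eta)(k-1)}$.*
3. *If it is exact, then $q+k\ge\frac12\binom n{k-1}$.*

*Proof.* We apply Lemma 7 with three choices of parameters.

For part 1, take $m=2t$ and $g=\lceil(1-\eta)t/2\rceil$, so that $m/(m-g)\ge4/(3+\eta)$. Adding the inequalities in (3) gives $|\bar A|+t-2|\bar A\cap W|\le(1-\eta)t$. Thus $|\bar A\cap W|$ exceeds its mean $|\bar A|/2$ by at least $\eta t/2$. By Hoeffding's inequality [17], the number of successes in $t$ draws without replacement exceeds its mean by at least $a$ with probability at most $e^{-2a^2/t}$. Hence $p\le e^{-\eta^2t/2}$.

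For part 2, take $g=\lceil\eta t\rceil$ and $m=\lfloor g/\varepsilon\rfloor$. Then $2t\le\eta t/(2\varepsilon)\le m\le n$. Also $(1+\varepsilon)(m-g)<m$, because $\varepsilon m\le g$. By (4), $p\le2^t(4\varepsilon/\eta)^{(1-\eta)t}$.

For part 3, take $m=n$ and $g=1$. By (3), $A$ reveals $W$ only if $\bar A=W$, so $p=1/\binom nt$. □

Next we show that the number of blocks in Theorem 5 is optimal up to a constant factor. The query budget below exceeds any fixed polynomial in $k/\varepsilon$ once $k$ is large enough.

**Theorem 9.** *Let $0<\varepsilon\le1/100$. Suppose that, on inputs with at most $k/\varepsilon$ elements, an algorithm makes at most $\frac14(50\varepsilon)^{-3(k-1)/4}$ queries and returns a partition into at most $N$ blocks. Suppose that, with probability at least $1/2$, some $k$-clustering of length at most $(1+\varepsilon)\mathrm{OPT}$ respects this partition. Then $N\ge(k-1)/(64\varepsilon)$.*

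*Proof.* Use the parameters from part 2 above with $\eta=1/4$, and add no copies. Then
$$g=\lceil t/4\rceil,\qquad m\ge \frac{t}{8\varepsilon},\qquad p\le2^t(16\varepsilon)^{3t/4}\le(50\varepsilon)^{3t/4}.$$
Fix the random bits, and let $\mathcal Q$ be the output on $f_0$. Except with probability at most $1/4$, no query reveals $W$, and the output on $f_W$ is also $\mathcal Q$.

Suppose that $\mathcal Q$ is a successful output for $f_W$. Then it is respected by a $k$-clustering of length less than $m$, and one of its clusters $A$ must reveal $W$. The other $t$ clusters partition $\bar A$, so $\bar A$ is a union of at least $t$ blocks. If $u$ of these blocks are singletons, then by (3),
$$2t-u\le|\bar A|\le t+g-1.$$
So $u\ge t-g+1$. At most $g-1$ of these singletons lie outside $W$. Hence at least $t-2(g-1)>t/2$ elements of $W$ are singleton blocks of $\mathcal Q$.

Since $\mathcal Q$ does not depend on $W$, the expected number of such elements is at most $tN/m$. By Markov's inequality, it exceeds $t/2$ with probability at most $2N/m$. Averaging over the random bits gives $\frac12\le\frac14+2N/m$, and so $N\ge m/8\ge t/(64\varepsilon)$. □

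Finally, two natural strengthenings of Theorem 5 are false. Recall that a function is *symmetric* if it takes the same value on every set and its complement.

**Theorem 10.** *For no function $h$ do $h(k)\,n^{O(1)}$ queries suffice for either of the following tasks.*

1. *Approximating the minimum of $DL(\mathcal P)-f(S)$ over $k$-clusterings within a constant factor.*
2. *Approximating the minimum of $\sum_i d(S_i)$ over $k$-clusterings within a constant factor below 2, for nonnegative symmetric submodular $d$.*

*Proof.* Fix $0<\eta<1$, and take $m=n$ and $g=\lceil(1-\eta)t\rceil$. By (4), $1/p\ge2^{-t}(n/2t)^{\eta t}$. This outgrows any given power of $n$ when $k$ is a large enough constant. It therefore suffices to show that $q+k\ge1/(4p)$ for a suitable $\eta$.

In the first task, the criterion is at least $t$ under $f_0$, and its minimum is at most $t-g\le\eta t$ under $f_W$. The argument of Lemma 7 thus applies to every factor below $1/\eta$.

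For the second task, let $d_0$ and $d_W$ arise from $f_0$ and $f_W$ by the formula $d(A)=f(A)+f(\bar A)-f(V)$. They are nonnegative, symmetric and submodular. Every cluster $A$ of a $k$-clustering has $|\bar A|\ge t$, so $d_0(A)=\min\{|A|,t\}$. If some cluster has at least $t$ elements, the total is at least $t+t$. Otherwise the total is $m\ge2t$.

Under $d_W$, singletons have value at most 1 and $d_W(\bar W)\le t-g$. The optimum is thus at most $(1+\eta)t$. The two functions differ on $A$ only if $A$ or $\bar A$ reveals $W$. So the argument of Lemma 7, with $2p$ in place of $p$, applies to every factor below $2/(1+\eta)$. □

## 5 Results

Table 1 compares the worst-case guarantees for increasing submodular criteria.

| Method | Clusters | Factor | Time |
|---|:-:|:-:|:-:|
| Q-Clustering [1] | $k=2$ | 1 | $O(n^3)$ |
| Q-Clustering [1] | any $k$ | 2 | polynomial |
| Greedy splitting [3] | any $k$ | $2-2/k$ | $O(kn^3)$ |
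| Principal partitions [4] | any $k$ | $4/3$ | polynomial |
| Exact methods [6, 7, 8] | $k\le5$ | 1 | polynomial |
| **Theorem 5** | **any $k$** | $1+\varepsilon$ | $O(nk/\varepsilon)+2^{O(k/\varepsilon)}$ |

Table 1: Guarantees for MDL clustering, counting each oracle query as one step.

Theorems 5 and 8 also locate the point at which the $4/3$ barrier appears. When $k=O(\log n)$, every constant factor above 1 is achievable in polynomial time. When $k/\log n\to\infty$ and $k\le n/2$, every constant factor below $4/3$ needs superpolynomially many queries.

## 6 Conclusions

Up to a factor of $1+\varepsilon$, every MDL clustering problem reduces in polynomial time to one with $O(k/\varepsilon)$ elements, and no polynomial-time merging procedure can guarantee asymptotically fewer. The reduction gives an approximation scheme whose running time is linear in the number of elements. For each fixed $\varepsilon<1/3$, its dependence $2^{\Theta(k)}$ on the number of clusters is optimal up to the constant in the exponent. We have not determined the best dependence of the running time on $\varepsilon$. The exponent is $O(k/\varepsilon)$ in Theorem 5 and $\Omega(k\log(1/\varepsilon))$ in Theorem 8. By Theorem 9, a faster scheme cannot come from merging into fewer blocks alone.
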